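# Peak Estimation under Constant Affine Parameters using Lifted Robust Counterparts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven analysis leads to polynomial systems that depend affinely on $L$ unknown constant parameters. Existing auxiliary function programs either carry these parameters as $L$ additional states, or eliminate them by a robust counterpart at the price of letting them vary in time. This work constructs robust counterparts that converge to the constant-parameter peak and whose number of indeterminates does not depend on $L$. The horizon is finite, trajectories stay in a box, and the parameter set is compact and semidefinite representable.

If the admissible vector fields are bounded in $C^s$ ($s\ge2$) and differ by at most $\delta$ in that norm, then level $r$ has conservatism $O(\delta^2r^{-2s})$. Under uniform analytic bounds, the conservatism is $O(\delta^2e^{-cr})$. For polytopic parameter sets, an instance of size $S$ with $n$ states is solved to accuracy $\varepsilon$ in time $(S/\varepsilon)^{O(n^2\varepsilon^{-1/(2s)})}$ in the first case and $(S/\varepsilon)^{O(n\log(1/\varepsilon))}$ in the second. Under the Exponential Time Hypothesis, the power $1/(2s)$ cannot be lowered even for $n=1$, and the exponent $n\log(1/\varepsilon)$ is optimal up to a constant factor for $n\ge2$.

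## 1 Introduction

The systems studied in this paper have the form

$$\dot x=f(t,x,w)=f_0(t,x)+\sum_{\ell=1}^Lw_\ell f_\ell(t,x),\qquad t\in[0,1].\tag{1}$$

The state is $x\in\mathbb R^n$, and $w$ is an unknown **constant** in a convex set $W\subset\mathbb R^L$. In data-driven analysis, the $f_\ell$ form a dictionary and $W$ contains the coefficients that agree with noisy observations. Typically $n$ is small and $L$ is large. The quantity of interest is the worst-case peak of a state function $p$:

$$P^*=\max_{\tau\in[0,1],\ x_0\in X_0,\ w\in W}p\big(x(\tau\mid x_0,w)\big).\tag{2}$$

Two auxiliary function methods are available for (2). Miller, Henrion, Sznaier and Korda [2] append $w$ to the state. Their bounds converge to $P^*$, but involve polynomials in $1+n+L$ variables. Miller and Sznaier [1] use auxiliary functions that do not depend on $w$. The Lie constraint is then affine in $w$, and a robust counterpart reduces it to $1+n$ variables. As they note in [1, Section 6], this bounds the peak over all *time-varying* signals $w(t)\in W$. The resulting gap can be of first order in the size of $W$, and raising the degree does not close it.

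This paper shows that the gap can be closed while $w$ is still eliminated, and determines the cost of doing so.

Several lines of work are related. Wang [3] gives a general Positivstellensatz for polynomials that are affine in parameters, but the Lie derivative of a general $v(t,x,w)$ is not of this form. Parameter-dependent Lyapunov hierarchies [4] use polynomials in all $L$ parameters. Relaxations with second-order accuracy in the size of $W$ are known in global dynamic optimization [5], where they are refined by branching in $\mathbb R^L$. The closest precedent for independence from $L$ is the work of Houska and Chachuat [6, 7], whose complete-search methods have dimension-free run times under regularity conditions on the cost and constraint set. NP-hardness is known for robust stability [8] and for Markov decision processes with coupled uncertainty [9], in both cases with a growing number of states.

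The construction here lifts the problem by $r$ waypoints of the trajectory, and adds to the auxiliary function a term that is linear in $w$ and independent of $x$. The lifting is inspired by multiple shooting [10] and by the discrete-time lifting in [1, Section 5]. The linear term acts like a nonanticipativity multiplier [11]. The doubling of the order from $s$ to $2s$ resembles superconvergence in collocation [12].

The contributions, under the assumptions of Section 2.5, are:

- Robust counterparts that converge to $P^*$ at rates independent of $L$, of the polynomial degree of $f$, and of the geometry of $W$.
- Degree bounds for their finite-dimensional tightenings, also independent of $L$ and $W$.
- Lower bounds under the Exponential Time Hypothesis, valid for all algorithms, that match the resulting exponents in $\varepsilon$.

Section 2 collects notation and assumptions. Section 3 introduces the lifted program and its convergence rates. Section 4 bounds the size of its tightenings. Section 5 states the lower bounds. Section 6 discusses the data-driven setting, and Section 7 concludes. The longer proofs are in Appendices A–C.

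## 2 Preliminaries

### 2.1 Acronyms/Initialisms

- **ETH**: Exponential Time Hypothesis
- **LP**: Linear Program
- **SOS**: Sum of Squares

### 2.2 Notation

The symbol $|\cdot|$ denotes the Euclidean norm of a vector, or the induced operator norm of a matrix or derivative tensor. The supremum norm of a function is $\|\cdot\|$.

The positive constants $C,c,r_0$, and those hidden in $O(\cdot)$ and $\mathrm{poly}(\cdot)$, depend only on the numbers $K$ and $s$ (or $K$ and $\rho$) in Assumption A4. Unindexed constants may change between lines.

### 2.3 Robust Counterparts

Let

$$W=\{w\mid\exists\tilde w:\ Aw+G\tilde w+b\in\mathcal K\},\tag{3}$$

where $\mathcal K$ is a product of nonnegative, second-order and semidefinite cones. Suppose that $W$ is nonempty, and that either $\mathcal K$ is polyhedral or (3) has a Slater point. By [13, Theorem 1.3.4], an affine function $\Xi_0+w^T\Xi_\bullet$ is nonnegative on $W$ if and only if some $\zeta$ satisfies

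$$\zeta\in\mathcal K^*,\qquad A^T\zeta=\Xi_\bullet,\qquad G^T\zeta=0,\qquad \Xi_0-b^T\zeta\ge0.\tag{4}$$

### 2.4 Bernstein Polynomials

On a box in $\mathbb R^q$, let $B_a$ be the Bernstein basis of degree $k$ in each variable, with grid points $\xi_a$. The Bernstein operator is $\mathfrak B_k\varphi=\sum_a\varphi(\xi_a)B_a$. The following facts are standard [14].

- **B1.** The $B_a$ are nonnegative and sum to one. If all sides have length at most $l$, then $\sum_aB_a(\xi)|\xi-\xi_a|\le l\sqrt{q/k}$.
- **B2.** $\mathfrak B_k$ increases neither the supremum norm of a partial derivative nor the degree in any variable.
- **B3.** On an interval of length at most one, $\mathfrak B_k\varphi$ agrees with $\varphi$ at the endpoints, and $\|(\mathfrak B_k\varphi-\varphi)'\|\le C\|\varphi''\|/\sqrt k$.
- **B4.** On the unit cube, $\|\mathfrak B_k\varphi-\varphi\|\le\sum_j\|\partial_j^2\varphi\|/(8k)$.

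Markov's inequality states that $\|\varphi'\|\le2k^2\|\varphi\|$ for polynomials of degree $k$ on $[0,1]$.

### 2.5 Peak Estimation Problem

The following assumptions hold throughout. The unit horizon and the other normalizations can be arranged by scaling.

- **A1.** The sets $X_0\subseteq X$ are boxes, where $X_0$ may be a point and $\operatorname{diam}X\le1$. Every trajectory with $x_0\in X_0$ and constant $w\in W$ stays in $X$ on $[0,1]$.
- **A2.** The set $W$ is compact and satisfies the conditions of Section 2.3.
- **A3.** The functions $f_0,\dots,f_L,p$ are polynomials of degree at most $D\ge1$, and $p$ is 1-Lipschitz on $X$.

Regularity is measured by numbers $K\ge1$ and $0<\delta\le2K$ in one of two ways. Both conditions are imposed for all $w,w'\in W$.

- **A4($s$)**, for an integer $s\ge2$. On $[0,1]\times X$, the $(t,x)$-derivatives of orders $0,\dots,s$ of $f(\cdot,\cdot,w)$ have norm at most $K$. Those of $f(\cdot,\cdot,w)-f(\cdot,\cdot,w')$ have norm at most $\delta$.
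- **A4(an).** A4(2) holds. In addition, $|f(\cdot,\cdot,w)|\le K$ and $|f(\cdot,\cdot,w)-f(\cdot,\cdot,w')|\le\delta$ at all complex points within distance $\rho>0$ of $[0,1]\times X$.

Every instance obeying A1–A3 satisfies A4 for some constants. The role of A4 is to name the quantities on which the rates depend.

## 3 Lifted Lie Constraint

### 3.1 Lifting by Waypoints

Fix a level $r\ge1$. Choose rational nodes $0=t_0<\dots<t_r=1$, each with $O(r)$ bits, such that

$$|t_j-\sin^2(\pi j/2r)|\le8^{-r}.$$

The interval $I_i=[t_{i-1},t_i]$ has length $h_i\le h:=2/r$. The stopping time $\tau$ is absorbed into the dynamics by writing $F(t,x,w)=\tau f(\tau t,x,w)$. The field $F$ inherits the bounds of A4.

The lifting variable is

$$y=\big(\tau,\ (z_j,u_j,J_j)_{j=0}^r\big)\in Y.$$

It proposes a position $z_j\in\mathbb R^n$, a velocity $u_j\in\mathbb R^n$ and a Jacobian $J_j\in\mathbb R^{n\times n}$ at each node. The box $Y$ requires that $\tau\in[0,1]$, $z_0\in X_0$, $z_j\in X$, and that all entries of $u_j,J_j$ lie in $[-K,K]$. Agreement between $y$ and $w$ is measured by the vector $\Phi(y,w)$ that stacks the entries of

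$$\Phi_j^u=F(t_j,z_j,w)-u_j,\qquad \Phi_j^J=\partial_xF(t_j,z_j,w)-J_j,\qquad j=0,\dots,r.$$

This is the *full* lifting. The *reduced* lifting omits all $J_j$ and $\Phi_j^J$.

### 3.2 Peak Estimation Program

Each interval $I_i$ carries an auxiliary function

$$V_i(t,x,y,w)=v_i(t,x,y)+w^T\psi_i(t,y).\tag{5}$$

Let $d_r^*$ be the infimum of $\gamma$ over polynomials $v_i$, $\psi_i$, $\mu_i(t,x,y)$ for $i=1,\dots,r$, and $\mu_0(y)$, subject to

$$\mathcal L_i:=\partial_tV_i+\nabla_xv_i\cdot F+\mu_i^T\Phi\le0\quad\text{on }I_i\times X\times Y\times W,\tag{6a}$$

$$\Gamma:=p(z_r)-\sum_{i=1}^r\big[V_i(t_i,z_i,y,w)-V_i(t_{i-1},z_{i-1},y,w)\big]+\mu_0^T\Phi\le\gamma\quad\text{on }Y\times W.\tag{6b}$$

Since $\psi_i$ does not depend on $x$, **every constraint in (6) is affine in $w$**. The parameters can therefore be eliminated through (4).

**Lemma 3.1.** For both liftings and every $r\ge1$, $d_r^*\ge P^*$.

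*Proof.* Given $(\tau,x_0,w)$, let $z_j=x(\tau t_j\mid x_0,w)$, and let $u_j,J_j$ be the true velocities and Jacobians of $F$. Then $y\in Y$ and $\Phi(y,w)=0$. By (6a), each $V_i$ is nonincreasing along the trajectory, so each bracket in (6b) is nonpositive. Hence $p(z_r)\le\gamma$. ∎

The main result is the following converse.

**Theorem 3.2.** Assume A1–A4. For all $r\ge r_0$,

$$P^*\le d_r^*\le P^*+\mathcal E_r,$$

where $\mathcal E_r$ is given by the table below.

| Regularity | Lifting | Bound on $\dim Y$ | $\mathcal E_r$ |
|---|---|---|---|
| A4($s$) | full | $1+(n^2+2n)(r+1)$ | $C\delta^2r^{-2s}$ |
| A4($s$) | reduced | $1+2n(r+1)$ | $C\delta^2r^{-s-1}$ |
| A4(an) | reduced | $1+2n(r+1)$ | $C\delta^2\exp(-cr)$ |

The constants $C,c,r_0$ are independent of $n$, $L$, $D$, $W$ and $\delta$.

*Proof.* See Appendices A and B. ∎

**Remark 1.** The rate has a simple interpretation. Two parameters that share the same $y$ produce vector fields that differ by $O(\delta r^{-s})$ along the trajectory, and Jacobians that differ by $O(\delta r^{1-s})$. Switching between them can move the state by $O(\delta r^{-s-1})$ before the next waypoint. The term $w^T\psi_i$ cancels the first-order effect of this switching. What remains is the product of the displacement and the Jacobian error.

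The function $p$ enters (6) linearly, so it may also be treated as an unknown. This gives outer approximations of the set $\mathcal R$ of points reached during $[0,1]$ under constant parameters.

**Corollary 3.3.** In the setting of Theorem 3.2, there is a polynomial $p$ for which (6) is feasible with $\gamma=0$, and

$$\mathcal R\subseteq\{x\in X\mid p(x)\le0\}\subseteq\{x\mid\operatorname{dist}(x,\mathcal R)\le4\mathcal E_r\}.$$

*Proof.* By mollifying, approximating in $C^1$ and rescaling, find a polynomial $p_0$ that is 1-Lipschitz on $X$ and within $\mathcal E_r$ of $\operatorname{dist}(\cdot,\mathcal R)$. Its peak is at most $\mathcal E_r$, so $\gamma=3\mathcal E_r$ is feasible for $p_0$. Take $p=p_0-3\mathcal E_r$. ∎

### 3.3 A Program without Waypoints

The form (5) is useful even without nodes. Let $y=(\tau,z_0)$, and use a single function $V=v+w^T\psi$ on $[0,1]$. Define $d_0^*$ as the infimum of $\gamma$ subject to

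$$\partial_tV+\nabla_xv\cdot F\le0,\qquad p(x)+V(0,z_0,y,w)-V(1,x,y,w)\le\gamma,\tag{7}$$

for all $t,\tau\in[0,1]$, $x\in X$, $z_0\in X_0$ and $w\in W$.

**Proposition 3.4.** Assume A1–A3 and A4(2), and that $|\nabla^2p|\le K$ on $X$. Then $P^*\le d_0^*\le P^*+C\delta^2$.

*Proof.* See Appendix B.3. ∎

## 4 Finite-Dimensional Approximation

Each constraint of (6) has the form $\Xi_0(\xi)+w^T\Xi_\bullet(\xi)\ge0$, where $\xi$ ranges over a box of dimension at most $q=1+n+\dim Y$. Its robust counterpart is (4) with a polynomial multiplier $\zeta(\xi)$.

The *degree-$k$ tightening* restricts the unknown polynomials and $\Xi_0,\Xi_\bullet$ to degree at most $k$ in each variable. It imposes the equalities of (4) identically. It also requires the Bernstein coefficients of $\zeta$ to lie in $\mathcal K^*$, and those of $\Xi_0-b^T\zeta$ to be nonnegative. This conic program contains at most $(r+1)(k+1)^q$ copies of $\mathcal K^*$. Its value is denoted by $d_{r,k}^*$.

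**Theorem 4.1.** In the setting of Theorem 3.2, let $0<\varepsilon\le1/2$. For every $k\ge(nrD/\varepsilon)^C$,

$$P^*\le d_{r,k}^*\le P^*+\mathcal E_r+\varepsilon.$$

*Proof.* See Appendix B. ∎

**Remark 2.** For even $k$, each Bernstein basis polynomial on the unit cube is a square times a product of distinct terms $\xi_j(1-\xi_j)$. Theorem 4.1 therefore also holds for SOS tightenings that use these products as weights.

Call an instance *polytopic* if $\mathcal K$ is a nonnegative orthant and all data are rational. Its size $S$ is its bit length plus $n+L+D$. The constants in A4 are regarded as known.

**Corollary 4.2.** For polytopic instances obeying A1–A4 and $0<\varepsilon\le1/2$, a certified upper bound within $\varepsilon$ of $P^*$ can be computed in time $(S/\varepsilon)^{O(\Theta)}$, where

$$\Theta=\begin{cases}n^2\big(1+(\delta^2/\varepsilon)^{1/(2s)}\big)&\text{under A4}(s),\\[2pt] n\log(2+\delta^2/\varepsilon)&\text{under A4(an)}.\end{cases}$$

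*Proof.* Use the full lifting in the first case and the reduced lifting in the second. Take the least $r\ge r_0$ with $\mathcal E_r\le\varepsilon/2$. Then $q=O(\Theta)$, and Theorem 4.1 applies at tolerance $\varepsilon/2$ with $k=\mathrm{poly}(S/\varepsilon)$. The tightening is a rational LP of bit length $(S/\varepsilon)^{O(q)}$. It can be formed and solved in time polynomial in that bound. ∎

## 5 Lower Bounds

ETH asserts that, for some $c_*>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{c_*m})$. This is equivalent to the formulation in terms of variables [18].

**Theorem 5.1.** Consider algorithms that approximate $P^*$ to additive error $\varepsilon$ on polytopic instances obeying A1–A3.

1. Fix $s\ge2$ and $\kappa<1/(2s)$. Under ETH, no algorithm runs in time $(S/\varepsilon)^{O(\varepsilon^{-\kappa})}$ on all instances with $n=1$ that satisfy A4($s$) with $K=\delta=1$.
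2. Fix $s\ge2$ and $\kappa>2$. Unless P = NP, no algorithm attains $\varepsilon=\delta^\kappa$ in time polynomial in $S/\delta$ on all instances with $n=1$ that satisfy A4($s$) with $K=1$.
3. Under ETH, there is a constant $c>0$ such that the following holds for every fixed $n\ge2$. No algorithm runs in time $O\big((S/\varepsilon)^{cn\log(1/\varepsilon)}\big)$ on all instances that satisfy A4(an) with $K=8$ and $\delta=\rho=1$.

*Proof.* See Appendix C. ∎

Parts 1 and 3 match the two exponents of Corollary 4.2, apart from the dependence on $n$ under A4($s$). Part 2 shows that the power of $\delta$ is also optimal. For fixed $n$, every fixed fraction of $\delta^2$ is attainable in time polynomial in $S/\delta$, while no higher power of $\delta$ is.

## 6 Data-Driven Setting

Observations of $\dot x$ with $L_\infty$-bounded noise make $W$ a polytope when the data are sufficiently rich [1, Section 6]. The number $\delta$ then measures the model uncertainty left by the data. The hard instances in parts 1 and 2 of Theorem 5.1 can be realized in this way with a suitable dictionary (Remark 3).

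A scalar example shows the first-order gap of the time-varying relaxation. Let

$$\dot x=w(1-2t),\qquad x(0)=0,\qquad |w|\le w_{\max},\qquad p(x)=x.$$

Here $P^*=w_{\max}/4$, while the signal $w(t)=w_{\max}\operatorname{sign}(1-2t)$ reaches $w_{\max}/2$. No auxiliary function $v(t,x)$ can certify a smaller value than the latter. In contrast, $V=x-w(\tau t-\tau^2t^2)$ is feasible in (7) with $\gamma=P^*$.

When $X_0$ is a point, program (7) needs only one more indeterminate than the program of [1]. For the Twist example in [1], with $n=3$ and $L=18$, it has 5 indeterminates, compared with 22 after appending $w$ to the state. Higher levels have fewer indeterminates than the appended program exactly when $\dim Y<L$.

## 7 Conclusion

Constant affine parameters can be eliminated from finite-horizon peak estimation with arbitrarily small conservatism. The exponent of the computational cost is governed by the regularity of the dynamics and the requested accuracy. Under ETH, its dependence on the accuracy is optimal in the sense of Theorem 5.1.

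The constants obtained here grow rapidly with $K$, and hence with the unscaled horizon. No numerical performance is claimed. It remains open whether the factor $n^2$ under A4($s$) can be reduced to $n$, and whether similar liftings apply to controller synthesis.

## Appendix A. Construction of Local Certificates

This appendix solves (6) at one fixed value of $y$. Appendix B joins these solutions into polynomials.

### A.1 Reconstruction from the Nodes

The first lemma is the discrete de la Vallée Poussin construction.

**Lemma A.1.** Let $r\ge2$ and $m=\lfloor r/2\rfloor$. There are polynomials $c_0,\dots,c_r$ of degree less than $r$ such that, on $[0,1]$,

$$\sum_j|c_j(t)|\le3,\qquad\sum_j|c_j(t)|\,|t-t_j|\le C/\sqrt r.\tag{8}$$

Moreover, every scalar $\varphi\in C^1[0,1]$ satisfies

$$\Big\|\varphi-\sum_j\varphi(t_j)c_j\Big\|\le4\min_{\deg P\le m}\|\varphi-P\|+3\cdot8^{-r}\|\varphi'\|.\tag{9}$$

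*Proof.* Let $\mathcal F_m(\theta)=\sin^2(m\theta/2)/(m\sin^2(\theta/2))$ be the Fejér kernel. The kernel $\mathcal V=2\mathcal F_{2m}-\mathcal F_m$ has degree $2m-1$, and its Fourier coefficients equal one up to frequency $m$.

Averaging over the $2r$ angles $\pi j/r$ is exact for trigonometric polynomials of degree less than $2r$. Discrete convolution with $\mathcal V$ therefore reproduces those of degree at most $m$, and both Fejér kernels have discrete mean one.

Put $t=\sin^2(\theta/2)$. Let $c_j(t)$ be the sum of $\mathcal V(\theta-\theta')/(2r)$ over the distinct angles $\theta'=\pm\pi j/r$ modulo $2\pi$. This sum is even in $\theta$, so it is a polynomial in $t$. The first bound in (8) follows from positivity of the Fejér kernels. The second follows from Cauchy–Schwarz together with

$$|t-t_j|\le|\sin((\theta-\theta')/2)|+8^{-r},\qquad\mathcal F_m(\theta)\sin^2(\theta/2)\le1/m.$$

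At the unrounded nodes, the reconstruction has norm at most 3 and reproduces polynomials of degree $m$. This gives the first term in (9), and rounding the nodes gives the second. ∎

### A.2 Comparison with a Constant-Parameter Trajectory

Fix $y\in Y$ and $\bar w\in W$. No agreement between them is assumed. Define

$$\bar x(t)=x(\tau t\mid z_0,\bar w),\qquad e_j=z_j-\bar x(t_j),\qquad\sigma=|\Phi(y,\bar w)|,$$

and, for $w\in W$,

$$\bar J(t)=\partial_xF(t,\bar x,\bar w),\qquad g(t,w)=F(t,\bar x,w)-F(t,\bar x,\bar w),\qquad H(t,w)=\partial_xF(t,\bar x,w)-\bar J(t).$$

Note that $e_0=0$ and $|e_j|\le1$.

Under A4($s$), differentiating the dynamics bounds the derivatives of $\bar x$ of orders $1,\dots,s$ by $C$. Thus $g(\cdot,w)$ has $C^s$ norm at most $C\delta$, and $H(\cdot,w)$ has $C^{s-1}$ norm at most $C\delta$.

Under A4(an), Cauchy's existence theorem extends $\bar x$ holomorphically to the $\rho/(2K)$-neighborhood of $[0,1]$, with its graph within distance $\rho$ of $[0,1]\times X$. The function $g(\cdot,w)$ is holomorphic and bounded by $\delta$ there.

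By the theorems of Jackson and Bernstein [14], the best approximation error at degree $m$ is $O(m^{-j})$ on the unit ball of $C^j$, and $O(\exp(-cm))$ for holomorphic functions bounded by one on a fixed neighborhood. Apply these bounds and (9) to unit linear functionals of $g$ and $H$. The reconstruction errors are then at most $\alpha$ and $\beta$ respectively, where

$$\alpha=C\delta r^{-s},\quad\beta=C\delta r^{1-s}\quad\text{under A4}(s),\qquad\qquad\alpha=C\delta\exp(-cr)\quad\text{under A4(an)}.$$

For the reduced lifting, set $\beta=\delta$ and $\Phi^J_j=0$ instead. In all three cases of Theorem 3.2, the numbers $\alpha$, $\beta$ and $h\alpha/\beta$ are at most $C$, and $h\alpha\beta$ is bounded by the stated form of $\mathcal E_r$.

By A4, $|g(t_j,w)-\Phi_j^u(y,w)|\le\sigma+\delta|e_j|$. For the full lifting, the same bound holds for $H(t_j,w)-\Phi_j^J(y,w)$. Define

$$E_i=|e_{i-1}|+|e_i|+3\sigma+\delta\max_{t\in I_i}\sum_j|c_j(t)|\,|e_j|.$$

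Then, for all $t\in I_i$ and $w\in W$,

$$\Big|g-\sum_jc_j\Phi_j^u(y,w)\Big|\le\alpha+E_i,\qquad\Big|H-\sum_jc_j\Phi_j^J(y,w)\Big|\le\beta+E_i.\tag{10}$$

For the reduced lifting, the second inequality holds because $|H|\le\delta$.

### A.3 One Interval

Fix $0<\varepsilon\le1/2$ and put $\eta=h\alpha\beta+\varepsilon$. Take $r_0$ large enough that $hK\le1/8$.

**Lemma A.2.** Suppose $\sigma\le1$. For each $i$, there are functions $U_i(t,x,w)$ of the form (5) and $\mu_i(t,x)$ that satisfy (6a) at the given $y$. Their increment

$$\Delta_i:=U_i(t_i,z_i,\bar w)-U_i(t_{i-1},z_{i-1},\bar w)$$

satisfies, for a constant $C_1\ge1$,

$$|e_i|\le|e_{i-1}|+C_1h_i(\eta+E_i)+\Delta_i.\tag{11}$$

The function $U_i$ is quadratic in $x$, and $\mu_i$ is affine in $x$. Their $C^2$ norms on $I_i\times X$ are at most $\mathrm{poly}(r/\varepsilon)$, uniformly over $w\in W$.

*Proof.* Since $\sigma\le1$, we have $E_i\le C$. Set

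$$\theta=\frac{h\alpha}\beta+\varepsilon,\qquad Q=4K+\frac1{\theta+E_i},\qquad R=\frac{4(\beta+E_i)^2}Q+4Qh^2(\alpha+E_i)^2.$$

Then $1/Q\le\theta+E_i$ and $Q\le C/(\theta+E_i)$. Also $\beta^2\theta\le C\eta$, $h^2\alpha^2/\theta\le\eta$ and $|e_i|\le E_i$. Together these give

$$R+Q|e_i|^2\le C(\eta+E_i).\tag{12}$$

Let $\lambda$ solve $\dot\lambda=-\bar J^T\lambda$ on $I_i$ with $\lambda(t_i)=e_i/|e_i|$, taking $\lambda=0$ if $e_i=0$. Then $|\lambda|\le1+2Kh_i\le2$. Write $e=x-\bar x(t)$ and $\omega(t)=Q(t-t_{i-1})$, and define

$$U_i=\lambda^Te-\omega|e|^2-\int_{t_{i-1}}^t\lambda(t')^Tg(t',w)\,dt'-R(t-t_{i-1}).$$

The integral is affine in $w$ and independent of $x$, so $U_i$ has the form (5). Define $\mu_i$ by

$$\mu_i^T\Phi=\sum_jc_j(t)\big(2\omega\,e^T\Phi_j^u-\lambda^T\Phi_j^Je\big).$$

For $x\in X$ and $w\in W$, the vector $\dot e=F(t,x,w)-F(t,\bar x,\bar w)$ satisfies

$$|\dot e-g|\le K|e|,\qquad|\dot e-g-(\bar J+H)e|\le K|e|^2/2.$$

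It follows that

$$\partial_tU_i+\nabla_xU_i\cdot F\le\lambda^THe-2\omega\,e^Tg-(Q-K-2\omega K)|e|^2-R.$$

The factor $Q-K-2\omega K$ is at least $Q/2$. Adding $\mu_i^T\Phi$ and using (10) gives

$$\mathcal L_i\le2\big[(\beta+E_i)+Qh(\alpha+E_i)\big]|e|-\tfrac Q2|e|^2-R\le0,$$

where the last step maximizes over $|e|$. This proves (6a).

Since $g(\cdot,\bar w)=0$,

$$\Delta_i=|e_i|-\lambda(t_{i-1})^Te_{i-1}-h_i\big(Q|e_i|^2+R\big).$$

Inequality (11) now follows from (12) and the bound on $\lambda$. The $C^2$ bounds follow from A4(2), from $Q\le4K+1/\varepsilon$, and from Markov's inequality for the $c_j$. ∎

### A.4 All Intervals and All Parameters

A *local certificate at $y$* consists of functions $V_i(t,x,w)$ of the form (5), functions $\mu_i(t,x)$, and a vector $\mu_0$, such that (6a) holds at this $y$. The $V_i$ must be quadratic in $x$, and the $\mu_i$ affine in $x$. Its *norm* is the maximum of $|\mu_0|$ and the $C^2$ norms of the $\mu_i$ and the $V_i(\cdot,\cdot,w)$, over $w\in W$.

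**Lemma A.3.** For $r\ge r_0$, every $y\in Y$ has a local certificate of norm $\mathrm{poly}(r/\varepsilon)$ such that $\Gamma(y,w)\le P^*+C\eta$ for all $w\in W$.

*Proof.* We first obtain the bound at a single $\bar w$. Suppose that $\sigma\le1$, and put

$$\nu=40KC_1,\qquad Z=\max_j\exp(-\nu t_j)|e_j|.$$

For $r_0$ large, $\exp(\nu h)\le2$, and (8) gives

$$\sum_j|c_j(t)|\exp\big(\nu(t_j-t)\big)\le3+C\nu\exp(\nu)/\sqrt r\le4.$$

Using $\delta\le2K$, we obtain

$$E_i\le3\sigma+10KZ\exp(\nu t_i),\qquad\sum_{i\le j}h_i\exp(\nu t_i)\le\frac2\nu\exp(\nu t_j).$$

Sum (11) over $i\le j$, multiply by $\exp(-\nu t_j)$, and maximize over $j$. With $\Delta_i^+=\max(\Delta_i,0)$, the result is

$$Z\le C_1(\eta+3\sigma)+\sum_i\Delta_i^++Z/2.$$

Therefore, with $\Lambda=6C_1\exp(\nu)$,

$$|e_r|\le\Lambda\Big(\eta+\sigma+\sum_i\Delta_i^+\Big).\tag{13}$$

On intervals with $\Delta_i>0$, use $\Lambda$ times the functions of Lemma A.2. Use zero on the other intervals. Put $\mu_0=-\Lambda\Phi(y,\bar w)/\sigma$, or $\mu_0=0$ if $\sigma=0$. Since $p(z_r)\le p(\bar x(1))+|e_r|\le P^*+|e_r|$, inequality (13) gives

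$$\Gamma(y,\bar w)=p(z_r)-\Lambda\sum_i\Delta_i^+-\Lambda\sigma\le P^*+\Lambda\eta.$$

If $\sigma>1$, use the same $\mu_0$ and set all other functions to zero. Then $\Gamma(y,\bar w)\le P^*+1-\Lambda\sigma\le P^*$.

All of these certificates lie in the convex set $\mathcal C$ of local certificates at $y$ with norm at most one common bound $\mathrm{poly}(r/\varepsilon)$. Fan's minimax theorem [15] permits exchanging the infimum and maximum of a function that is convex on a convex set and continuous and concave on a compact convex set. Since $\Gamma$ is affine in the certificate and in $w$,

$$\inf_{\mathcal C}\max_{w\in W}\Gamma=\max_{\bar w\in W}\inf_{\mathcal C}\Gamma\le P^*+\Lambda\eta.$$

Choose a certificate within $\eta$ of this infimum. ∎

## Appendix B. Polynomial Approximation of the Certificates

This appendix proves Theorems 4.1 and 3.2, and then Proposition 3.4.

### B.1 Joining the Local Certificates

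Let $B_a(y)$ be the Bernstein basis of degree $k_0$ on $Y$, omitting coordinates in which $Y$ is a point. At each grid point $y_a$, take the certificate from Lemma A.3.

Apply $\mathfrak B_{k_0}$ in the variable $t$ on each $I_i$, and denote the results by $V_i^a,\mu_i^a,\mu_0^a$. These are polynomials in $(t,x)$, and the form (5) is preserved. By B1–B3, the norm does not increase, $\Gamma$ is unchanged, and $\mathcal L_i$ changes by at most $\mathrm{poly}(nr/\varepsilon)/\sqrt{k_0}$.

Now set

$$V_i=\sum_aB_a(y)V_i^a,\qquad\mu_i=\sum_aB_a(y)\mu_i^a,\qquad\mu_0=\sum_aB_a(y)\mu_0^a.$$

No derivative in $y$ occurs in (6). Hence $\mathcal L_i$ and $\Gamma$ at $y$ are the $B_a(y)$-weighted averages of the expressions obtained by using certificate $a$ at the point $y$.

By A4(2), $F$ and $\Phi$ are bounded and Lipschitz in $y$ with constants $\mathrm{poly}(nr)$, uniformly over $W$. Using certificate $a$ at $y$ in place of $y_a$ therefore changes each expression by at most $\mathrm{poly}(nr/\varepsilon)\,|y-y_a|$. By B1, some $k_0=\mathrm{poly}(nr/\varepsilon)$ gives $\mathcal L_i\le\varepsilon$ and $\Gamma\le P^*+C\eta$ everywhere.

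Finally, subtract $2\varepsilon t$ from every $V_i$. This lowers $\mathcal L_i$ by $2\varepsilon$ and raises $\Gamma$ by $2\varepsilon$. Take $\gamma=P^*+C\eta$ with a larger $C$. Every function $\Xi\in\{-\mathcal L_i,\ \gamma-\Gamma\}$ then satisfies

$$\varepsilon\le\Xi\le N,\qquad N=\mathrm{poly}(nr/\varepsilon).\tag{14}$$

Each $\Xi$ is affine in $w$ and has degree at most $k_1=k_0+D+2$ in every other variable.

### B.2 Conic Multipliers

This step inverts a positive polynomial kernel, as in [16, 17]. Scale the box of $\Xi$ to a unit cube. Let $\mathcal P$ be the space of polynomials with degree at most $k_1$ in each variable, under the supremum norm.

By B2, B4 and Markov's inequality, $\mathfrak B_k$ maps $\mathcal P$ to itself, and

$$\|\mathfrak B_k-I\|_{\mathcal P\to\mathcal P}\le\frac{qk_1^4}{2k}.$$

For $k\ge qk_1^4N/\varepsilon$, the Neumann series gives $\|\mathfrak B_k^{-1}-I\|\le\varepsilon/N$. By (14), $\mathfrak B_k^{-1}\Xi(\cdot,w)\ge0$ for every $w\in W$. Thus

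$$\Xi(\xi,w)=\sum_aB_a(\xi)\,\Xi_a(w),\qquad\Xi_a(w)=(\mathfrak B_k^{-1}\Xi)(\xi_a,w),$$

where each $\Xi_a$ is affine and nonnegative on $W$.

Choose a multiplier $\zeta_a$ for each $\Xi_a$ by (4). Then $\zeta=\sum_aB_a\zeta_a$ is feasible in the degree-$k$ tightening. Together with Lemma 3.1, this gives

$$P^*\le d_r^*\le d_{r,k}^*\le P^*+Ch\alpha\beta+C\varepsilon.$$

Rescaling $\varepsilon$ proves Theorem 4.1. Letting $\varepsilon\to0$ proves Theorem 3.2. ∎

### B.3 The Program without Waypoints

The inequality $d_0^*\ge P^*$ follows as in Lemma 3.1. For the other direction, fix $y$ and $\bar w$, and use the notation of Appendix A. On $[0,1]$, let

$$\dot\lambda=-\bar J^T\lambda,\quad\lambda(1)=\nabla p(\bar x(1)),\qquad-\dot\omega=2K\omega+K\exp(K)+1,\quad\omega(1)=K.$$

Then $|\lambda|\le\exp(K)$ and $K\le\omega\le C$. Define

$$V=\lambda^Te+\omega|e|^2-\int_0^t\lambda^Tg\,dt'-Rt.$$

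Since $|g|,|H|\le\delta$, the Taylor bounds in Lemma A.2 show that the Lie derivative of $V$ is at most $C\delta|e|-|e|^2-R$. This is nonpositive for some $R=O(\delta^2)$.

At $w=\bar w$, Taylor's theorem for $p$ bounds the second expression in (7) by $P^*+R$ for all $x\in X$. The maximum of that expression over $x$ is convex in the certificate and affine in $w$. The minimax step of Lemma A.3 and the approximation in B.1 therefore apply, and give $d_0^*\le P^*+R$. ∎

## Appendix C. Proof of the Lower Bounds

Both reductions embed the maximization of a convex quadratic over a polytope into a trajectory. Hardness of such maximization is classical. See [20] for its dependence on the dimension.

### C.1 Finite Smoothness

Dinur's theorem [19] gives a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $m'\le m(\log m)^{O(1)}$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fixed fraction $\gamma_0>0$ of the output clauses. Repeating literals and clauses if necessary, assume that each clause has three literals and that $m'\ge m$.

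**The polytope.** Give each Boolean variable a parameter $w_\ell\in[-1,1]$. Let $M=3m'$, and let $u_j(w)=\pm w_{\ell(j)}$ be the value of the $j$-th literal occurrence. Define $W$ by requiring the three values in each clause to sum to at least $-1$. Then $0\in W$.

If the formula is satisfiable, then $\max_WM^{-1}\sum_ju_j^2=1$. Otherwise, round any $w\in W$ by its signs. Each violated clause has three nonpositive values with sum at least $-1$, so one of them has magnitude at most $1/3$. Hence

$$\max_WM^{-1}\sum_ju_j^2\le1-8\gamma_0/27.$$

**The dynamics.** Let $\chi(t)=(t(1-t))^{s+3}$ on $[0,1]$, extended by zero. Fix a compactly supported $C^s$ piecewise polynomial $\vartheta$, with rational data, such that $\vartheta(x)=x$ on $[-1,1]$. For rational $\delta\in(0,1]$, set

$$\varphi(t,w)=\sum_{j=1}^Mu_j(w)\chi(Mt-j+1),\qquad a_1=c_0\delta M^{-s-1},\qquad a_2=c_0\delta M^{1-s},$$

$$\tilde f(t,x,w)=\tfrac14+a_1\partial_t\varphi+a_2\,\varphi\,\frac{\vartheta(M(x-t/4))}M.$$

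Choose a rational $c_0\le1/2$, depending only on $s$, so that all partial derivatives of $\tilde f-\frac14$ of orders $0,\dots,s$ have magnitude at most $2^{-s}\delta/16$ for $w\in W$. Take $X=[0,1]$, $X_0=\{0\}$ and $p(x)=x$.

The trajectory is $x=t/4+a_1\varphi+\xi$, where

$$\dot\xi=a_2\varphi\,(a_1\varphi+\xi),\qquad\xi(0)=0.$$

Indeed, $|\varphi|\le1$ and $|\xi|\le a_1a_2\exp(a_2)\le a_1$, so the argument of $\vartheta$ stays in $[-1,1]$. Since $\varphi(1,w)=0$ and $a_2\le1/M$,

$$x(1)-\tfrac14=a_1a_2\int_0^1\varphi^2\exp\Big(a_2\int_t^1\varphi\Big)dt=c_0^2\delta^2M^{-2s}\Big(\int_0^1\chi^2\Big)\Big(\frac1M\sum_ju_j^2+O(1/M)\Big).\tag{15}$$

**A polynomial instance.** Let $f=\mathfrak B_k\tilde f$ on $[0,1]^2$. This polynomial has rational coefficients and is affine in $w$. By B2 it satisfies A4($s$) with $K=1$, and its values lie in $[3/16,5/16]$. Its trajectories therefore increase and remain in $X$, so the peak occurs at time one.

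By B1 and Gronwall's inequality, some $k=\mathrm{poly}(M/\delta)$ changes $x(1)$ by at most $a_1a_2/M$. Thus the final expression in (15) is also valid for $f$. The instance has size $\mathrm{poly}(M/\delta)$ and can be built in that time.

For large $M$, approximating $P^*$ to within $\varepsilon=c_1\delta^2M^{-2s}$ decides satisfiability, where $c_1>0$ depends only on $s$.

For part 1, take $\delta=1$. The proposed algorithm would decide satisfiability in time $\mathrm{poly}(m)+M^{O(M^{2s\kappa})}=2^{o(m)}$, which contradicts ETH.

For part 2, take $\delta=M^{-j}$ with a fixed integer $j>2s/(\kappa-2)$. Then $\delta^\kappa\le c_1\delta^2M^{-2s}$ for large $M$, and the proposed algorithm would decide satisfiability in polynomial time. ∎

**Remark 3.** This $W$ can be made the consistency set of a data record. Its constraints can be written as $|l_j(w)|\le1$ with $l_j$ affine, and $f(0,x,w)=1/4$ identically. Let $\Pi_j$ be the Lagrange basis at equally spaced points $x_j\in X$, and add $\epsilon_w\sum_jl_j(w)\Pi_j(x)$ to $f$. For $\epsilon_w=2^{-\mathrm{poly}(M/\delta)}$, this term is too small in $C^s$ to affect the reduction. The observations $\dot x=1/4$ at the points $(0,x_j)$, with noise bound $\epsilon_w$, then have consistency set exactly $W$.

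### C.2 Analytic Dynamics

Fix $n\ge2$. Given a formula with $m$ clauses, put $d=\lceil\sqrt{m/(n-1)}\rceil$, and assume that $m$ is large enough that $d\ge n$. Repeat clauses until there are $(n-1)d^2$ of them. Split them into groups of $d$ clauses, indexed by $(i,j)$ with $1\le i<n$ and $1\le j\le d$. All constants in this subsection are absolute.

**The polytope.** Number the satisfying assignments of each group, on its own variables, by distinct integers in $\{1,\dots,8^d\}$. The parameter $w$ consists of one probability distribution on each of these lists. Define $W$ by requiring any two groups that share a variable to give it the same probability of being true. If $W$ is empty, the formula is unsatisfiable, and an LP detects this in time $2^{O(d)}$.

Let $m_{ij}(w)$ and $s_{ij}(w)$ be the first and second moments of the integer drawn in group $(i,j)$. Both are linear in $w$. If the formula is satisfiable, some $w\in W$ makes all variances $s_{ij}-m_{ij}^2$ zero.

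Suppose the formula is unsatisfiable, and let $w\in W$. Some group has no atom of mass greater than $1/2$, because such atoms would agree on shared variables and form a satisfying assignment. Two independent draws from that group differ with probability at least $1/2$. Its variance is therefore at least $1/4$.

**The dynamics.** Let $\varphi_j$ be the Legendre polynomial of degree $2j-1$. These polynomials vanish at zero and are orthogonal on $[0,1]$, with $\int_0^1\varphi_j^2=1/(4j-1)$. For $j\le d$, they and their first three derivatives are bounded by $2^{O(d)}$ on the complex disc $|t|\le2$.

With $a=2^{-C_0d}$ and $x(0)=0$, consider

$$\dot x_i=a\sum_jm_{ij}(w)\varphi_j'(t)\quad(i<n),\qquad\dot x_n=\frac18+\sum_{i<n}x_i^2-a^2\sum_{i,j}\frac{s_{ij}(w)}{4j-1}.$$

Take $p(x)=x_n$ and $X=[-\frac1{4n},\frac1{4n}]^{n-1}\times[0,\frac12]$. For a large absolute integer $C_0$, assumptions A1–A3 and A4(an) hold with $K=8$ and $\delta=\rho=1$, and $x_n$ is increasing. Orthogonality gives

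$$P^*=\frac18-a^2\min_{w\in W}\sum_{i,j}\frac{s_{ij}(w)-m_{ij}(w)^2}{4j-1}.$$

Thus $P^*=1/8$ for satisfiable formulas, and $P^*\le1/8-a^2/(16d)$ otherwise. Accuracy $\varepsilon=a^2/(64d)$ distinguishes the two cases.

Both $S$ and $1/\varepsilon$ are at most $2^{Cd}$, and $nd^2\le8m$. The algorithm in part 3 would therefore decide satisfiability in time $O(2^{16C^2cm})+2^{O(\sqrt m)}$. This contradicts ETH when $16C^2c<c_*$. ∎
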